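# On the Power of Sparse Graph Neural Networks for Subgraph Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) that match the folklore $k$-dimensional Weisfeiler-Leman test aggregate over all vertices of the input, however sparse it is. Subgraph GNNs and local higher-order GNNs aggregate only along edges, and they distinguish strictly fewer graphs. Whether they also count fewer subgraphs has remained open: at order two, no difference was found on cycles, paths or other small patterns. We settle this question for every order.

For $k=2$, the hierarchy collapses. Every pattern counted by the folklore test is already counted by a message-passing GNN with one marked node, and also by a GNN with walk counts as relative encodings. For connected patterns, the collapse extends to counts at nodes and, from local GNNs upwards, to counts at pairs of nodes.

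For every $k\ge 3$, the hierarchy is strict. We give explicit patterns separating subgraph, local, local folklore and folklore GNNs. For instance, the folklore test of order three counts cubes, while its local variant does not. Finally, we show that the first separations occur at exactly $k+4$ vertices, and that no constant number of additional marks closes the gap.

## 1 Introduction

**Context.** Counting copies of a pattern is a standard way of assessing a GNN, both in theory and in experiments (Chen et al., 2020). Message-passing GNNs cannot even count triangles. Architectures that simulate the folklore $k$-dimensional Weisfeiler-Leman test do much better (Maron et al., 2019), but one layer costs $\Theta(n^{k+1})$ operations on a graph with $n$ vertices.

Several families of models reduce this cost to $O(n^{k-1}(n+m))$ on graphs with $m$ edges. *Subgraph GNNs* mark $k-1$ vertices in all possible ways and run message passing on each marked graph (Bevilacqua et al., 2022; Qian et al., 2022). *Local GNNs* move one entry of a $k$-tuple along an edge (Morris et al., 2020). *Local folklore GNNs* restrict the folklore aggregation to the neighbors of the tuple (Zhang et al., 2023; 2024). Earlier work has measured the price of these savings in two ways.

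- *Counting homomorphisms:* Zhang et al. (2024) describe these models through the homomorphism counts they determine. Subgraph, local, local folklore and folklore GNNs form a strict hierarchy, already for $k=2$. Gai et al. (2025) give a similar description of spectral invariant GNNs, which also lie strictly below the folklore test of order two.

- *Counting subgraphs:* The folklore test of order $k$ counts a pattern exactly when all quotients of the pattern have treewidth at most $k$ (Arvind et al., 2020; Neuen, 2024; Lanzinger & Barceló, 2024). Zhang et al. (2024) give analogous criteria for the sparse models. They deduce that local GNNs of order two count the same cycles and paths as the folklore test, and Gai et al. (2025) obtain this at graph level for spectral invariant GNNs. Zhang et al. also tabulate all small patterns. They find no difference between local and folklore models, and leave open what separates the two in practice.

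The known criteria decide one pattern at a time. They do not say whether two models count the same infinite class of patterns. The strictness of the homomorphism hierarchy does not say so either, because a graph that separates two models may have a quotient that defeats both.

We determine all relations between these four classes, for every order.

- At order two, the four models count exactly the same patterns (Theorem 3). So does every architecture whose distinguishing power lies between node marking and the folklore test, including the whole hierarchy of node-marking subgraph GNNs (Frasca et al., 2022; Zhang et al., 2023). The same holds for spectral invariant GNNs. We also prove the collapse for counts at nodes and at pairs.

- At every order $k\geq 3$, all three inclusions are strict (Theorem 7). Each is witnessed by an explicit connected, unlabeled pattern.

- At every order, the models agree on patterns with at most $k+3$ vertices, which is best possible for $k\ge3$. A subgraph GNN needs more than $1.64k$ marks to match the folklore test for large $k$, and $O(k)$ marks suffice (Section 5).

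The combinatorial arguments appear in the main text. The calculations with colorings are sketched there and carried out in the appendix.

## 2 Preliminaries

**Graphs and patterns.** Graphs are finite, simple, nonempty and unlabeled. We write $\hom(F,G)$ and $\mathrm{inj}(F,G)$ for the numbers of homomorphisms and injective homomorphisms from $F$ to $G$. The number of copies of a pattern $P$ in $G$ is $\mathrm{inj}(P,G)/\mathrm{inj}(P,P)$. The suffix $[\bar a\mapsto\bar u]$ restricts a count to maps that send the roots $\bar a$ to $\bar u$. We write $P+ab$ for $P$ with the edge $ab$ added if it is absent.

For a partition $\pi$ of $V(P)$ into independent sets, the *quotient* $P/\pi$ is obtained by identifying the vertices of each class and merging parallel edges. It is *proper* if some class has more than one vertex. Möbius inversion (see Lovász, 2012) gives integers $\mu_\pi$, independent of $G$, with

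$$\mathrm{inj}(P,G)=\sum_\pi \mu_\pi \hom(P/\pi,G).\tag{1}$$

The identity also holds for rooted counts. When distinct roots are sent to distinct vertices, only partitions that keep the roots apart contribute. Let $\mathcal H_k$ be the class of patterns all of whose quotients have treewidth at most $k$.

**Refinement models.** As usual, we identify an architecture with the color refinement that describes its distinguishing power. Let $k\ge2$. The initial color $c_0(\bar u)$ of $\bar u\in V(G)^k$ is its *atomic type*, which records the equalities and adjacencies among its entries. Write $\bar u[w/i]$ for $\bar u$ with its $i$th entry replaced by $w$. The color $c_{t+1}(\bar u)$ consists of $c_t(\bar u)$ and the following aggregate.

| Model | Name in Zhang et al. (2024) | Aggregate |
|---|---|---|
| $\mathsf{Mark}_k$ | Subgraph $(k-1)$-GNN | the multiset of $c_t(\bar u[w/k])$ over $w\in N(u_k)$ |
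| $\mathsf{Loc}_k$ | Local $k$-GNN | for each $i$, the multiset of $c_t(\bar u[w/i])$ over $w\in N(u_i)$ |
| $\mathsf{LocF}_k$ | Local $k$-FGNN | the multiset of $(c_t(\bar u[w/1]),\dots,c_t(\bar u[w/k]))$ over $w\in\bigcup_i N(u_i)$ |
| $\mathsf{FWL}_k$ | $k$-FGNN | the same multiset over all $w\in V(G)$ |

The *color* $c(\bar u)$ is the sequence $(c_t(\bar u))_{t\geq0}$. Refinement stabilizes on any two finite graphs, so tuples of equal color also have equal aggregates with respect to $c$. The representation of $G$ is

$$\{\!\{\ \{\!\{c(\bar u,v): v\in V(G)\}\!\} : \bar u\in V(G)^{k-1}\}\!\}.$$

By induction on $t$, the colors of each model in the table determine those of the models above it.

For $k=2$, a pair $(u,v)$ is represented by $c(u,v)$, and a node $v$ by $\{\!\{c(u,v):u\in V(G)\}\!\}$. In $\mathsf{Mark}_2$, this pools the states of $v$ across all marked graphs. In the other three models $c(u,v)$ determines $c(v,u)$, so the choice of pooled coordinate is immaterial.

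We also consider a model $\mathsf{Walk}$ that colors single vertices. Let $A$ be the adjacency matrix of $G$. Starting from a constant coloring, it sets

$$c_{t+1}(u)=\big(c_t(u),\ \{\!\{(c_t(v),A(u,v),A^2(u,v),\dots,A^6(u,v)):v\in V(G)\}\!\}\big),$$

and it represents $G$ by its multiset of colors. The eigenvalues and eigenprojections of $A$ determine its powers. Hence $\mathsf{Walk}$ is bounded by the spectral invariant GNN, which is in turn bounded by $\mathsf{FWL}_2$ (see Gai et al., 2025).

**Counting with a model.** A model *determines* a graph parameter if graphs with equal representations have equal values. It *counts* $P$ if it determines $\mathrm{inj}(P,\cdot)$. We write $\mathrm{Count}(\mathsf M)$ for the class of patterns counted by $\mathsf M$. Counting a rooted pattern at *node level* or *pair level* is defined in the same way, using node or pair representations.

We use the following characterization. Sufficiency is due to Arvind et al. (2020) and necessity to Neuen (2024). Lanzinger & Barceló (2024) extend it to all graph motif parameters.

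**Proposition 1.** $\mathrm{Count}(\mathsf{FWL}_k)=\mathcal H_k$.

**Example 1.** A graph with a vertex cover of size at most $k$ has treewidth at most $k$, and taking quotients does not increase the vertex cover number. So $\mathcal H_2$ contains every graph with a vertex cover of size two, such as $K_{2,t}$. It also contains the cycles and paths on at most seven vertices (Arvind et al., 2020). ∎

Let $\mathrm{fvs}(F)$ be the least number of vertices whose removal makes $F$ acyclic. The next lemma is known (see Zhang et al., 2024), and its short proof is included in Appendix A.

**Lemma 2.** If $\mathrm{fvs}(F)\le k-1$, then $\mathsf{Mark}_k$ determines $\hom(F,\cdot)$.

## 3 Characterizing the counting power at order two

Our first theorem shows that dense aggregation gives no advantage for subgraph counting at order two.

**Theorem 3.**

1. Each of $\mathsf{Walk}$, $\mathsf{Mark}_2$, $\mathsf{Loc}_2$, $\mathsf{LocF}_2$ and $\mathsf{FWL}_2$ counts exactly the patterns in $\mathcal H_2$.
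2. Let $P$ be connected, with a root $a$. Each of $\mathsf{Mark}_2$, $\mathsf{Loc}_2$, $\mathsf{LocF}_2$ and $\mathsf{FWL}_2$ counts $(P,a)$ at node level if and only if $P\in\mathcal H_2$.
3. Let $P$ be connected, with distinct roots $a,b$. Each of $\mathsf{Loc}_2$, $\mathsf{LocF}_2$ and $\mathsf{FWL}_2$ counts $(P,a,b)$ at pair level if and only if $P+ab\in\mathcal H_2$.

Part 3 contains edge-level counting as the case where $a$ and $b$ are adjacent. We illustrate the statement before proving it.

**Example 2.** Let $F$ consist of triangles $abc$ and $a'b'c'$ joined by the edge $cc'$. It has treewidth two and $\mathrm{fvs}(F)=2$, so its homomorphism count separates $\mathsf{FWL}_2$ from $\mathsf{Mark}_2$ (Zhang et al., 2024). However, identifying $a$ with $a'$ and $b$ with $b'$ gives $K_4$. Neither model counts $F$ as a subgraph.

Part 2 depends on how a subgraph GNN pools. If node $v$ is represented by the graph in which $v$ is marked, then 5-cycles cannot be counted at node level (Huang et al., 2023). Pooling the states of $v$ across the marked graphs has the same cost, and it yields every connected rooted count available to $\mathsf{FWL}_2$. ∎

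The proof rests on the structure of the graphs in $\mathcal H_2$. A *loose $K_4$* in a graph is a family of four disjoint vertex sets, every two of which are joined by an edge. The sets need not be connected. That connectivity can be dropped when looking for minors of quotients was observed by Lanzinger & Barceló (2024, Appendix C); see also Arvind et al. (2020).

**Lemma 4.** If $P\in\mathcal H_2$, then no quotient of $P$ contains a loose $K_4$.

*Proof.* A loose $K_4$ in a quotient pulls back to one in $P$. For each of its four sets, choose one vertex from every component of the subgraph that the set induces. The vertices chosen for one set are independent, so we may identify them. In the resulting quotient all four sets are connected. This quotient has a $K_4$ minor, and hence treewidth at least three. ∎

A *bundle* consists of two distinct vertices, its *poles*, joined by one or more internally disjoint paths. A bundle with three paths is a *theta*. Recall that the *blocks* of a graph are its bridges and its maximal 2-connected subgraphs.

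**Lemma 5.** Let $F$ be connected and contain no loose $K_4$.

1. Every block of $F$ is a bundle whose paths have length at most six and whose non-pole vertices have degree two in $F$.
2. $\mathrm{fvs}(F)\le1$.

*Proof.* We first show that every non-pole vertex of a theta subgraph has degree two in $F$. Let the theta have poles $x,y$ and paths $Q_1,Q_2,Q_3$ with interiors $I_1,I_2,I_3$. Suppose that $z\in I_1$ lies on an edge $zz'$ outside the theta.

Assume first that $z'\notin V(Q_1)$. At most one of $I_2,I_3$ is empty, so we can number them such that $I_2\ne\emptyset$ and $z'\notin I_3$. Then

$$\{x\}\cup I_3,\qquad \{y\},\qquad I_1,\qquad I_2\cup\{z'\}$$

is a loose $K_4$. If instead $z'\in V(Q_1)$, replace the segment of $Q_1$ between $z$ and $z'$ by the edge $zz'$. In the new theta, $z$ is still a non-pole vertex, and it has a neighbor on the discarded segment. This is the first case again.

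Now let $B$ be a block. A bridge is a bundle with one path. Suppose that $B$ is a cycle. If three of its vertices had neighbors outside $B$, we could cut $B$ into three arcs containing one such vertex each. Together with $V(F)\setminus V(B)$, these arcs would form a loose $K_4$. So at most two vertices of $B$ have degree above two, and we choose poles that include them.

Every other block contains a theta. Extend it to a maximal bundle $B'\subseteq B$ with the same poles. Each path of $B'$ lies in a theta, so all non-pole vertices of $B'$ have degree two in $F$. If $B'\neq B$, then 2-connectivity gives a path with distinct ends in $B'$ that has no edge or inner vertex in $B'$. Its ends have degree at least three, so they are the poles. This contradicts maximality.

A cycle of length at least eight can be cut into eight arcs. Assigning them, in order, to the sets numbered $1,2,3,4,1,3,2,4$ gives a loose $K_4$. Thus all cycles have length at most seven, which completes part 1.

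For part 2, suppose that $F$ has vertex-disjoint cycles $Z,Z'$. Take a shortest path $Q$ between them, with ends $z\in Z$ and $z'\in Z'$. Split $Z-z$ into two nonempty subpaths with vertex sets $S_1,S_2$, and split $Z'-z'$ likewise into $S_1',S_2'$. Then

$$S_1\cup S_1',\qquad S_2\cup S_2',\qquad \{z\},\qquad V(Q)\setminus\{z\}$$

is a loose $K_4$. Hence any two cycles of $F$ meet.

If $F$ is a tree, there is nothing to prove. If exactly one block contains cycles, remove one of its poles. Otherwise the blocks containing cycles meet pairwise. Since blocks and cut vertices form a tree, these blocks all share one vertex $z$, and no two of them share another vertex. Every cycle meets a cycle from a different block, so it passes through $z$. ∎

Part 1 says that $F$ is a *parallel tree* in the sense of Gai et al. (2025). The next lemma turns this structure into computations.

**Lemma 6.** Let $F$ be connected.

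1. If $F$ has no loose $K_4$, then $\mathsf{Walk}$ determines $\hom(F,\cdot)$.
2. If $F$ has no loose $K_4$ and $a\in V(F)$, then the $\mathsf{Mark}_2$ representation of a node $v$ determines $\hom(F,G)[a\mapsto v]$.
3. If $a\neq b$ and $F+ab$ has no loose $K_4$, then the $\mathsf{Loc}_2$ color of $(u,v)$ determines $\hom(F,G)[(a,b)\mapsto(u,v)]$.

*Proof Sketch.* The homomorphism counts of a bundle rooted at its poles form an entrywise product of powers of $A$. The model $\mathsf{Walk}$ can apply these matrices one block at a time. For part 2, we mark a vertex that meets all cycles and sum over its image. For part 3, the edge $ab$ lies on one path of a bundle. We evaluate the rest of the graph at the poles, and then move the two coordinates along that path. Appendix A gives the details. ∎

*Proof of Theorem 3.* We start with necessity. All the models are bounded by $\mathsf{FWL}_2$, so in part 1 it follows from Proposition 1. In part 2, summing the rooted counts over all nodes shows that $\mathsf{FWL}_2$ counts $P$. In part 3, summing over all adjacent ordered pairs shows that it counts $P+ab$. Proposition 1 applies in both cases.

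Conversely, let $P\in\mathcal H_2$. By Lemma 4, no component $F$ of a quotient of $P$ has a loose $K_4$. So $\hom(F,\cdot)$ is determined by $\mathsf{Mark}_2$, by Lemmas 2 and 5, and by $\mathsf{Walk}$, by Lemma 6. Homomorphism counts multiply over the components of the pattern, so (1) proves part 1.

Quotients of connected graphs are connected. Part 2 therefore follows from Lemma 6 and the rooted form of (1).

For part 3, let $P+ab\in\mathcal H_2$. The count is zero when $u=v$. When $u\ne v$, only partitions $\pi$ that separate $a$ from $b$ contribute to (1). For these, $(P/\pi)+ab=(P+ab)/\pi$. Lemmas 4 and 6 show that $\mathsf{Loc}_2$ determines every term. ∎

## 4 Separating the models at higher orders

None of the equalities among the four tuple models survives at a higher order.

**Theorem 7.** For every $k\geq3$,

$$\mathrm{Count}(\mathsf{Mark}_k)\subsetneq\mathrm{Count}(\mathsf{Loc}_k)\subsetneq\mathrm{Count}(\mathsf{LocF}_k)\subsetneq\mathrm{Count}(\mathsf{FWL}_k).$$

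**Example 3.** The three separations are witnessed, in order, by the following patterns.

- $D_k$ consists of a clique $K_{k+1}$ and a disjoint triangle, joined by one edge.
- $J_3$ has vertices $y_0,y_1,y_2,y_3,r_1,r_2,r_3$. Its edges are the triangle $y_1y_2y_3$ and all $y_ir_j$ with $i\neq j$. The graph $J_k$ is obtained by adding $k-3$ *universal* vertices, each adjacent to every other vertex.
- The *crown* $R_k$ has vertices $y_0,\dots,y_k,r_0,\dots,r_k$ and edges $y_ir_j$ for all $i\ne j$.

Both $D_k$ and $J_k$ have $k+4$ vertices. The crown $R_3$ is the cube, and $J_3$ arises from it by replacing $r_0$ with a triangle on its neighbors. These two graphs also occur as excluded minors in van der Holst's (2002) study of the *largeur d'arborescence*, a width parameter close to local aggregation. We use no result from that work. ∎

Our lower bounds follow from conditions that can be checked on the pattern alone. Call a connected graph $F$ *$k$-cohesive* if, for every set $X$ of at most $k$ vertices, exactly one component of $F-X$ contains an edge.

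**Lemma 8.** Let $F$ be connected.

1. If $\mathrm{fvs}(F)\ge k$, then $\mathsf{Mark}_k$ does not count $F$.
2. Suppose that $F$ is $k$-cohesive, and that for every vertex cover $Y$ of size $k+1$, any two adjacent vertices of $Y$ have a common neighbor outside $Y$. Then $\mathsf{Loc}_k$ does not count $F$.
3. Suppose that $F$ is $k$-cohesive, and that every vertex cover of size $k+1$ is independent. Then $\mathsf{LocF}_k$ does not count $F$.

*Proof Sketch.* We use the construction of Cai, Fürer & Immerman (1992) over $F$. It gives two graphs that differ by a twist on one edge and contain different numbers of copies of $F$. The twist can be moved through any vertex of $F$ that the current tuple does not occupy. In part 1, we keep it on a cycle that avoids the marks. In parts 2 and 3, we keep it at the unique nontrivial component left by the tuple. It can be trapped only when the tuple and the aggregated vertex together occupy a vertex cover, and the hypotheses handle this case. The full proof is in Appendix B. ∎

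*Proof of Theorem 7.* The inclusions follow from the ordering of the models. We treat the three patterns in turn.

**The pattern $D_k$.** Destroying all cycles requires $k-1$ clique vertices and one triangle vertex. By Lemma 8, $\mathsf{Mark}_k$ does not count $D_k$.

A proper quotient of $D_k$ identifies some triangle vertex with some clique vertex. Remove $k-1\ge2$ clique vertices, including this one and the end of the joining edge. At most one clique edge and one triangle edge remain, so the result is a forest. By Lemma 2 and (1), it remains to show that $\mathsf{Loc}_k$ determines $\hom(D_k,\cdot)$.

For a function $f$ on $k$-tuples, define

$$(A_if)(\bar u)=\sum_{w\in N(u_i)}f(\bar u[w/i]).$$

Functions that depend only on the $\mathsf{Loc}_k$ color are closed under products and under every $A_i$. Let $\delta$ indicate constant tuples. For $2\le j\le k$, let $\kappa_j$ indicate that $u_1,\dots,u_j$ are pairwise adjacent, and put

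$$g_j=\delta\cdot A_2\cdots A_j(\kappa_j\cdot A_j\kappa_j).$$

Then $g_j(u,\dots,u)$ counts the homomorphisms from $K_{j+1}$ that send a fixed vertex to $u$. Consequently,

$$\hom(D_k,G)=\sum_{\bar u}g_k(\bar u)\,(A_1\cdots A_kg_2)(\bar u),$$

and $\mathsf{Loc}_k$ counts $D_k$.

**The pattern $J_k$.** Apart from isolated vertices, the complement of $J_k$ consists of the triangle $r_1r_2r_3$ and the three paths $y_0y_ir_i$. It has no other triangle and no 4-cycle. Hence every four vertices of $J_k$ span an edge, and no four induce two disjoint edges. As $J_k$ has $k+4$ vertices, it is $k$-cohesive.

Its only vertex cover of size $k+1$ is $Y=V(J_k)\setminus\{r_1,r_2,r_3\}$. Since $N(r_i)=Y\setminus\{y_i\}$, any two vertices of $Y$ have some $r_i$ as a common neighbor. By Lemma 8, $\mathsf{Loc}_k$ does not count $J_k$.

We claim that every proper quotient of $J_3$ has $\mathrm{fvs}\le2$. Up to symmetry, there are three quotients with six vertices. In each, removing the merged vertex and one more leaves a forest:

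| Merged pair | Also removed | Remaining edges |
|---|---|---|
| $r_1,r_2$ | $y_1$ | $y_3y_2,\ y_2r_3,\ r_3y_0$ |
| $r_1,y_1$ | $y_2$ | $y_3r_2,\ r_2y_0,\ y_0r_3$ |
| $y_0,y_1$ | $y_2$ | $r_1y_3,\ y_3r_2$ |

Every graph on at most five vertices other than $K_5$ has $\mathrm{fvs}\le2$. A quotient equal to $K_5$ would have at least three singleton classes, each a vertex of degree at least four in $J_3$. These must be $y_1,y_2,y_3$. One of the other two classes then contains at most one $r_i$, so it is not adjacent to all of $y_1,y_2,y_3$. This proves the claim.

Universal vertices are never merged, so every proper quotient of $J_k$ has $\mathrm{fvs}\le k-1$. By Lemma 2 and (1), it remains to show that $\mathsf{LocF}_k$ determines $\hom(J_k,\cdot)$.

Let $\bar u$ list the images of $Y\setminus\{y_1\}$, starting with that of $y_2$. The image $w$ of $y_1$ must lie in $N(u_1)$. If $(\bar u,w)$ preserves the edges inside $Y$, then its number of extensions to $J_k$ is a product of three factors. The $i$th factor is the number of common neighbors of the images of $Y\setminus\{y_i\}$. Up to order, these images form $\bar u$ or one of the tuples $\bar u[w/j]$.

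The $\mathsf{LocF}_k$ color of a tuple determines its number of common neighbors. Also, the colors of $\bar u,\bar u[w/1],\dots,\bar u[w/k]$ determine the atomic type of $(\bar u,w)$. So the sum of the extension counts over $w\in N(u_1)$ depends only on $c(\bar u)$. Summing over $\bar u$ gives $\hom(J_k,G)$.

**The pattern $R_k$.** Both sides of the crown are vertex covers of size $k+1$. A quotient that identifies two vertices on the same side has a vertex cover of size at most $k$, and so has treewidth at most $k$.

Any other quotient only identifies some pairs $y_i,r_i$. Let $Y$ be the image of $\{y_0,\dots,y_k\}$. Each unmerged $r_i$ has exactly $k$ neighbors, all in $Y$. A central bag $Y$, with a leaf bag $\{r_i\}\cup N(r_i)$ for each unmerged $r_i$, is a tree decomposition of width $k$. Thus $R_k\in\mathcal H_k$, and $\mathsf{FWL}_k$ counts it.

Now remove at most $k$ vertices from $R_k$. At least $k+2\geq5$ vertices remain, with both sides represented. By symmetry, assume that at least three $r$-vertices remain. Then every remaining $y$-vertex has a remaining neighbor, and any two have a common one. Every edge contains a $y$-vertex, so $R_k$ is $k$-cohesive.

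An independent set meeting both sides has the form $\{y_i,r_i\}$. Hence the only independent sets of size $k+1$ are the two sides. They are therefore also the only vertex covers of size $k+1$. By Lemma 8, $\mathsf{LocF}_k$ does not count $R_k$. ∎

## 5 Determining the size of the gap

We first ask how small a separating pattern can be. The patterns $D_k$ and $J_k$ turn out to have the least possible number of vertices.

**Proposition 9.** For every $k\geq2$, the four models of order $k$ count the same patterns on at most $k+3$ vertices.

*Proof.* By Proposition 1, Lemma 2 and (1), it suffices to show that a graph $F$ with at most $k+3$ vertices and treewidth at most $k$ has $\mathrm{fvs}(F)\le k-1$. After adding vertices and edges, we may assume that $F$ is chordal, has exactly $k+3$ vertices, and has clique number at most $k+1$. We need four vertices that induce a forest.

A chordal graph that is not complete has two nonadjacent simplicial vertices $a,b$. Each has degree at most $k$, so they have non-neighbors $a'$ and $b'$, respectively, among the other $k+1$ vertices. If $a'\ne b'$, these four vertices induce a subgraph of the path $a\,b'\,a'\,b$. If $a'=b'$, then $\{a,b,a'\}$ is independent, and any fourth vertex completes it to an induced forest. ∎

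There is no gap at all for induced subgraphs. The test $\mathsf{FWL}_k$ counts induced copies of $P$ exactly when $P$ has at most $k+1$ vertices (Lanzinger & Barceló, 2024). Such a count is a linear combination of homomorphism counts from graphs on at most $k+1$ vertices, so Lemma 2 applies.

We next ask how many marks compensate for sparse aggregation. Let $m(k)$ be the least $m$ with $\mathrm{Count}(\mathsf{FWL}_k)\subseteq\mathrm{Count}(\mathsf{Mark}_{m+1})$. Theorems 3 and 7 give $m(2)=1$, and $m(k)\ge k$ for $k\geq3$.

**Proposition 10.** $\left(\tfrac{150}{91}-o(1)\right)k\le m(k)\le O(k)$.

*Proof.* The largest treewidth of a quotient of $P$ is within constant factors of the vertex cover number of $P$ (Curticapean, Dell & Marx, 2017). So every quotient of a pattern in $\mathcal H_k$ has a vertex cover of size $O(k)$. Lemma 2 and (1) give the upper bound.

For the lower bound, connect $t$ disjoint copies of $K_4$ in a chain using $t-1$ edges. This pattern has $\mathrm{fvs}=2t$, so by Lemma 8 it needs at least $2t$ marks. Its quotients have fewer than $7t$ edges, and every graph with at most $\ell$ edges has treewidth at most $(13/75+o(1))\ell$ (Scott & Sorkin, 2007). The pattern therefore lies in $\mathcal H_k$ for some $t=(75/91-o(1))k$. ∎

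## 6 Conclusions and Limitations

Among orders $k\geq2$, sparse and dense higher-order GNNs count the same subgraphs exactly when $k=2$. At that order, one marked node or six powers of the adjacency matrix already give every graph-level subgraph count available to the folklore test. Differences between these models on such a counting task therefore cannot come from one of them determining the count while another does not. From order three onwards, the patterns of Example 3 give counting tasks that separate the models.

Our results concern distinguishing power. They give no bounds on network width, and they do not address training. They also concern unlabeled patterns. If all vertices of a pattern carry distinct labels, its subgraph and homomorphism counts coincide, and the argument for the collapse no longer applies. Finally, we do not know whether aggregating over a fixed radius larger than one recovers $\mathrm{Count}(\mathsf{FWL}_k)$ for all $k$.

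## A Proofs of Lemmas 2 and 6

Call a function of a graph and a $k$-tuple *readable* by a model if its value depends only on the color of the tuple. Functions of the atomic type are readable. Readable functions are closed under sums, products and the operator $A_k$ of Section 4. In $\mathsf{Loc}_k$ they are closed under every $A_i$. For $k=2$, applying $A_2$ repeatedly to $\mathbf 1[u=v]$ shows that all walk counts $A^j(u,v)$ are readable.

*Proof of Lemma 2.* Let $F-U$ be a forest with $|U|\le k-1$, and let the first $|U|$ entries of $\bar u\in V(G)^{k-1}$ give the images of $U$. Root each component of $F-U$. For a rooted subtree $T$, let $f_T(\bar u,v)$ count the homomorphisms of $T$ that send its root to $v$ and preserve all edges between $T$ and $U$. Then

$$f_T=\alpha\cdot\prod_{T'}A_kf_{T'}.$$

Here $T'$ ranges over the subtrees at the children of the root, and $\alpha$ checks the edges between the root and $U$. By induction, $f_T$ is readable by $\mathsf{Mark}_k$.

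If $\bar u$ preserves the edges inside $U$, its number of extensions to $F$ is $\prod_T\sum_v f_T(\bar u,v)$, where $T$ ranges over the components of $F-U$. Otherwise it has none. In both cases the number is determined by $\{\!\{c(\bar u,v):v\in V(G)\}\!\}$. Summing over $\bar u$ gives $n^{k-1-|U|}\hom(F,G)$, and the representation also determines $n$. ∎

For the rooted statements we need sums over a whole row of pairs. Write $u\approx v$ if $u$ and $v$ lie in the same component of $G$. Its indicator is readable, because the walk counts are. Call $f(u,v)$ *confined* if it vanishes unless $u\approx v$.

**Lemma 11.** If $f$ is confined and readable by $\mathsf{Mark}_2$ or $\mathsf{Loc}_2$, then $\mathbf 1[u\approx v]\sum_w f(u,w)$ is readable by the same model. In $\mathsf{Loc}_2$, so is $\mathbf 1[u\approx v]\sum_w f(w,v)$.

*Proof.* Suppose that $c(u,v)=c(u',v')$, possibly in different graphs. If $u\not\approx v$, both values are zero. Otherwise, color the component of $u$ by $w\mapsto c(u,w)$ and the component of $u'$ by $w\mapsto c(u',w)$.

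In both components, the number $d_{ij}$ of neighbors of color $j$ at a vertex of color $i$ depends only on $i$ and $j$. The components share a color, so by connectivity they use the same colors. In each component the class sizes satisfy $n_id_{ij}=n_jd_{ji}$. By connectivity again, the two vectors of class sizes are proportional.

The color $c(u,u)$ occurs exactly once in each component, since colors record equality of the entries. So the class sizes coincide, and so do the sums. The last statement follows by exchanging the coordinates. ∎

*Proof of Lemma 6.* For a bundle $B$ with path lengths $\ell_1,\dots,\ell_s$, put

$$M_B(u,v)=\prod_{i=1}^s A^{\ell_i}(u,v).$$

This is the number of homomorphisms from $B$ that send its poles to $u$ and $v$.

*Part 1.* The case of one vertex is trivial. Otherwise, root $F$ at a pole $a$ of some block. By Lemma 5, every cut vertex is a pole of each block that contains it. For a block $B$ containing $a$, let $a_B$ be its other pole, and let $F_B$ be the component of $a_B$ after the edges of $B$ are deleted. Then

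$$\hom(F,G)[a\mapsto u]=\prod_{B\ni a}\ \sum_v M_B(u,v)\,\hom(F_B,G)[a_B\mapsto v].$$

The matrices $M_B$ involve only $A,\dots,A^6$. Each $F_B$ is a single vertex or is again rooted at a pole. By induction on the number of blocks, the left side depends only on the $\mathsf{Walk}$ color of $u$. Summing over $u$ proves the claim.

*Part 2.* We construct a confined function $f$, readable by $\mathsf{Mark}_2$, such that

$$\hom(F,G)[a\mapsto v]=\sum_u f(u,v).\tag{2}$$

By Lemma 5, there is a vertex $z$ such that $F-z$ is a forest. Define $f_T$ for the components $T$ of $F-z$ as in the proof of Lemma 2, with $U=\{z\}$. Each $f_T$ is confined, since $T$ contains a neighbor of $z$. If $z=a$, take

$$f(u,v)=\mathbf 1[u=v]\prod_T\sum_w f_T(u,w).$$

Otherwise, root the component $T_a$ containing $a$ at $a$, and take

$$f(u,v)=f_{T_a}(u,v)\prod_{T\ne T_a}\sum_wf_T(u,w).$$

In both cases the first factor is confined, so $f$ is readable by Lemma 11. Equation (2) follows by summing over the image $u$ of $z$.

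*Part 3.* Let $h(v)$ be a rooted homomorphism count of a connected subgraph of $F+ab$. This subgraph has no loose $K_4$. By (2) and Lemma 11, $\mathbf 1[u\approx v]\,h(v)$ is readable by $\mathsf{Loc}_2$. By symmetry, so is $\mathbf 1[u\approx v]\,h(u)$.

Let $B$ be the block of $F+ab$ that contains $ab$. By Lemma 5, it is a bundle. Name its poles $x,y$ so that the path containing $ab$ runs from $x$ to $a$ in $i\geq0$ steps, then to $b$, and then to $y$ in $j\geq0$ steps. After the edges of $B$ are deleted, $x$ and $y$ lie in different components, and every vertex outside these two components is an inner vertex of $B$. Let $g$ and $h$ be the homomorphism counts of the two components, rooted at $x$ and $y$.

If $B$ is a bridge, then $ab\in E(F)$ because $F$ is connected. The required count is $g(u)A(u,v)h(v)$, which is readable.

Otherwise, let $B'$ be the bundle formed by the remaining paths of $B$. Since $M_{B'}$ is confined and readable,

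$$N(u,v)=g(u)\,M_{B'}(u,v)\,h(v)$$

is readable. The required count is $(A_1^iA_2^jN)(u,v)$, multiplied by $A(u,v)$ if $ab\in E(F)$. This is readable by $\mathsf{Loc}_2$. ∎

## B Proof of Lemma 8

We use the Cai-Fürer-Immerman construction in the form given by Roberson (2022). Moving the twist away from the current tuple is the standard way of analyzing it; Zhang et al. (2023; 2024) apply this technique to sparse models.

Let $F$ be connected with at least one edge. For each $e\in E(F)$, define a graph $G_e$. Its vertices are the pairs $(v,S)$, where $v\in V(F)$ and $S$ is a set of an even number of edges at $v$. Two vertices $(v,S)$ and $(w,S')$ are adjacent if $f=vw$ is an edge of $F$ and

$$\mathbf 1[f\in S]+\mathbf 1[f\in S']\equiv\mathbf 1[f=e]\pmod 2.\tag{3}$$

The graph $G_0$ has the same vertices and is defined with right side zero. The vertices $(v,S)$ form the *fiber* of $v$. The *base* of a tuple is the set of vertices of $F$ whose fibers it meets.

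If distinct edges $e,e'$ share a vertex $v$, then replacing each $(v,S)$ by $(v,S\triangle\{e,e'\})$ is an isomorphism from $G_e$ to $G_{e'}$. Say that two edges are *linked outside* $X\subseteq V(F)$ if they are joined by a sequence of edges in which consecutive members share a vertex outside $X$. Composing the isomorphisms above gives the following fact.

**Proposition 12.** If $e$ and $e'$ are linked outside $X$, there is an isomorphism from $G_e$ to $G_{e'}$ that preserves every fiber and fixes the fibers of $X$ pointwise. In particular, any two graphs $G_e$ are isomorphic by a map that preserves fibers.

**Lemma 13.** $\mathrm{inj}(F,G_0)>\mathrm{inj}(F,G_e)$.

*Proof.* Group the injective homomorphisms by their projection $\psi:F\to F$, which records the fiber of each image.

If $\psi$ misses a vertex $v$, then by Proposition 12 we may assume that $e$ is incident with $v$. The graphs $G_0$ and $G_e$ coincide outside the fiber of $v$, so $\psi$ contributes equally to both counts.

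Otherwise $\psi$ is an automorphism. Its lifts correspond to choices of one vertex $(v,S_v)$ in every fiber that satisfy the adjacency condition on every edge of $F$. In $G_e$, summing (3) over all edges would make $\sum_v|S_v|$ odd, which is impossible. In $G_0$, choosing every $S_v$ empty gives a lift. ∎

It remains to show that $G_0$ and $G_e$ have the same representation in each part of Lemma 8. We compare aggregates one fiber at a time. By Proposition 12, the contribution of a fiber to the aggregate of a tuple does not change if $e$ is replaced by an edge linked to it outside the base of the tuple.

*Proof of part 1.* Fix $\bar x\in V(F)^{k-1}$, with underlying set $X$, and a cycle $Z$ in $F-X$. Let $\bar u$ be a tuple in the fibers of $\bar x$. We show by induction on $t$ that $c_t(\bar u,p)$ is the same in $G_0$ and $G_e$, for every vertex $p$ and every $e\in E(Z)$.

Let $p$ lie in the fiber of $v$. Since $e$ has no end in $X$, it is not contained in $X\cup\{v\}$, and the atomic types agree.

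For the step, note that $Z-v$ is connected and meets every edge of $Z$. So all edges of $Z$ are linked outside $X\cup\{v\}$. To compare the contributions of the fiber of a neighbor $w$ of $v$, we may therefore take $e\in E(Z)\setminus\{vw\}$. Then $p$ has the same neighbors in that fiber in both graphs, and the resulting tuples have equal colors by induction.

Thus the parts of the two representations that come from $\bar x$ agree when $e\in E(Z)$. By Proposition 12, this part of the representation of $G_e$ does not depend on $e$. Taking the union over all $\bar x$ completes the proof. ∎

*Proof of parts 2 and 3.* For $|X|\le k$, let $C_X$ be the unique component of $F-X$ that contains an edge. In particular, no such $X$ is a vertex cover. Call an edge *$X$-safe* if it has an end in $C_X$. Every edge disjoint from $X$ is $X$-safe, and any two $X$-safe edges are linked outside $X$.

We prove the following by induction on $t$: if a $k$-tuple $\bar u$ has base $X$ and $e$ is $X$-safe, then $c_t(\bar u)$ is the same in $G_0$ and $G_e$. For $t=0$ this holds because $e$ is not contained in $X$. For the step, consider the contribution of the fiber of a vertex $w$.

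Suppose first that $X\cup\{w\}$ is not a vertex cover. Replace $e$ by an edge disjoint from this set. The adjacencies between $\bar u$ and the fiber of $w$ are then the same in both graphs. Moreover, $e$ is safe for the base of every tuple $\bar u[p/i]$ with $p$ in that fiber. The contributions agree by induction, in either model.

Suppose now that $Y=X\cup\{w\}$ is a vertex cover. Then $|Y|=k+1$, so $w\notin X$ and the entries of $\bar u$ lie in distinct fibers.

- In part 3, $Y$ is independent. No vertex in the fiber of $w$ is adjacent to an entry of $\bar u$, so this fiber contributes nothing in either graph.

- In part 2, consider the aggregate for coordinate $i$, and let $u_i$ lie in the fiber of $x$. If $xw\notin E(F)$, there is no contribution. Otherwise let $r\notin Y$ be a common neighbor of $x$ and $w$. Replace $e$ by $wr$, which is disjoint from $X$ and hence $X$-safe. Since $e\ne xw$, the vertex $u_i$ has the same neighbors in the fiber of $w$ in both graphs. The resulting tuples have base $X'=Y\setminus\{x\}$. The edge $rx$ is disjoint from $X'$, so $r\in C_{X'}$ and $e$ is $X'$-safe. The contributions agree by induction.

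This completes the induction. Finally, fix $\bar x\in V(F)^{k-1}$ with underlying set $X$. By Proposition 12, we may take $e$ to be $X$-safe when comparing the parts of the representations that come from $\bar x$. Let $\bar u$ lie in the fibers of $\bar x$, and let $v\in V(F)$. We can replace $e$ by an edge disjoint from $X\cup\{v\}$, through an isomorphism that fixes $\bar u$ and preserves fibers. The statement just proved then shows that the fiber of $v$ contributes equally to $\{\!\{c(\bar u,p):p\in V(G_0)\}\!\}$ in both graphs. Hence the representations agree, and Lemma 13 shows that the model does not count $F$. ∎
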